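\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{res}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
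\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}

\title{The Sharp Threshold for Hierarchical Restricted Isometry\\ in Bisparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisparse blind deconvolution asks for an $s$-sparse filter $h\in\K^\mu$ and a $\sigma$-sparse message $b\in\K^n$, given $h*(Qb)$. The HiHTP algorithm solves this problem when the lifted operator has the hierarchical restricted isometry property. For Gaussian $Q$, Flinth, Roth and Wunder gave the sufficient condition $\mu\gtrsim s\log(s)^2\log(\mu)\log(\mu n)+s\sigma\log(n)$. We show that the threshold for this property is, up to universal constants,
\[
\mu\asymp s\sigma\log(en/\sigma)+s\log(s)\log\log(s).
\]
The upper bound holds in their general subgaussian model. We also show that no normalized matrix $Q$ and no decoder achieve uniformly stable recovery with fewer than order $s\sigma\log(en/\sigma)$ measurements, although there are only about $s+\sigma$ unknowns.
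\end{abstract}

\section{Introduction}
A linear system with fewer equations than unknowns can be inverted only on a restricted class of signals. Compressed sensing \cite{FR} asks how many equations a given class requires. We study the following class, with $\K\in\{\R,\C\}$, $1\le s\le\mu$ and $1\le\sigma\le n$.

\begin{definition}[\cite{hiHTP}]
A tensor $w=\sum_{k\in[\mu]}e_k\otimes w_k\in\K^\mu\otimes\K^n$ is \emph{$(s,\sigma)$-sparse} if no more than $s$ of its blocks $w_k$ are nonzero and no block has more than $\sigma$ nonzero entries.
\end{definition}

\subsection{HiHTP}
Hierarchical hard thresholding pursuit (HiHTP) \cite{hiHTP} iterates a gradient step, a projection onto the $(s,\sigma)$-sparse tensors and a least-squares fit on the resulting support. Each step is efficient. For a measurement operator $\mathcal A$, convergence is governed by the \emph{HiRIP constant}
\[
\delta_{(s,\sigma)}(\mathcal A)=\sup\big\{\,\big|\norm{\mathcal Aw}^2-\norm w^2\big|\ :\ w\text{ is $(s,\sigma)$-sparse},\ \norm w\le1\big\}.
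\]
The usual RIP constant $\delta_\sigma(A)$ of a matrix is the same supremum over $\sigma$-sparse vectors.

\begin{theorem}[{\cite[Theorem 1]{hiHTP}}]\label{th:hihtp}
Let $y=\mathcal Aw+e$ with $w$ being $(s,\sigma)$-sparse. If $\delta_{(3s,2\sigma)}(\mathcal A)\le\delta<1/\sqrt3$, the HiHTP iterates obey $\norm{w^i-w}\le\rho^i\norm{w^0-w}+\tau\norm e$, where $\rho<1$ and $\tau$ depend only on $\delta$.
\end{theorem}

\subsection{Blind deconvolution}
A $\sigma$-sparse message $b$ is encoded by a known matrix $Q\in\K^{\mu,n}$ and passes through a channel with an unknown $s$-sparse impulse response $h$. The receiver sees the circular convolution $h*(Qb)=\calC(h\otimes b)$, where
\begin{equation}\label{eq:C}
\calC(w)=\sum_{k\in[\mu]}e_k*(Qw_k).
\end{equation}
Since $h\otimes b$ is $(s,\sigma)$-sparse, a bound on the HiRIP constants of $\calC$ gives a recovery guarantee. The main theorem of Flinth, Roth and Wunder \cite{FRW} states that, for Gaussian $Q$, one has $\delta_{(s,\sigma)}(\calC)\le\delta_0$ with probability at least $1-\epsilon$ if
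\begin{equation}\label{eq:old}
\mu\gtrsim\delta_0^{-2}\big(s\log(s)^2\log(\mu)\log(\mu n)+s\sigma\log(n)\big)\max(1,\log(\epsilon^{-1})).
\end{equation}
Their experiments indicate that some of these logarithms are superfluous.

\subsection{The main result}
We determine which logarithms are needed.

\begin{res}
Let $Q$ be Gaussian, $s\ge3$ and $\sigma\ge2$. Up to universal constants, the condition
\[
\mu\gtrsim s\sigma\log(en/\sigma)+s\log(s)\log\log(s)
\]
is necessary and sufficient for $\delta_{(s,\sigma)}(\calC)\le\frac12$ to hold with high probability.
\end{res}

The first term is already needed by an unstructured Gaussian operator on $\K^\mu\otimes\K^n$. The convolution therefore costs only an additive term, which involves neither $\sigma$ nor $n$.

\begin{remark}
A parameter count suggests that a method exploiting the rank of $h\otimes b$ could work with about $s+\sigma$ measurements. For recovery that is stable uniformly in $h$ and $b$, this is false: Theorem~\ref{th:lower}(i) shows that the first term is necessary for every normalized code and every decoder. Thus HiHTP with a Gaussian code is optimal up to a constant whenever $\sigma\log(en/\sigma)\gtrsim\log(s)\log\log(s)$.
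\end{remark}

\subsection{Extensions}
The proof also covers deconvolution and demixing with $S$ active users out of $N$. The guarantee in \cite{FRW} uses order $S\log(N)$ mixtures, so $\log(N)$ multiplies the total number of measurements. With independent codes we need a single mixture, and $\log(N)$ is added to $\sigma\log(en/\sigma)$ instead of multiplying it.

\subsection{Outline of the paper}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:statements} contains the formal statements. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\paragraph{Notation}
We write $[\mu]=\{0,\dots,\mu-1\}$, with addition modulo $\mu$. The norm $\norm\cdot$ is Euclidean, and $\ip{y,z}=\sum_jy_j\overline{z_j}$. With $\chi_j(k)=e^{-2\pi\iota jk/\mu}$, the Fourier transform is $\hat h(j)=\mu^{-1/2}\sum_k\chi_j(k)h(k)$, so that $\widehat{h*x}=\sqrt\mu\,\hat h\hat x$. Tensors are identified with their sequences of blocks, and we put $\hat u_j=\mu^{-1/2}\sum_k\chi_j(k)u_k$ and $\norm u_\infty=\max_k\norm{u_k}$. Relative entropy is denoted by $\KL$. The constants $c,C>0$ and those hidden in $\lesssim$ are universal.

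\section{Literature Review}\label{sec:lit}

\paragraph{Lifted approaches}
Lifting was brought to blind deconvolution in \cite{ARR}, for known subspaces. For unknown supports, \cite{FRGEW} proved the HiRIP of $\calC$ with $s^2\sigma$ measurements up to logarithms. The best bound we know of is \eqref{eq:old}, which combines the chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR} with Maurey's empirical method.

One point about that proof should be noted. In the last display of the $\gamma_2$-estimate in \cite[Section 4.5]{FRW}, the logarithms in front of $\sigma\log(n)$ are dropped. As far as we can see, the argument as written gives the product $s\log(s)^2\log(\mu n)(\log(\mu)+\sigma\log(n))$. We do not use that estimate, and our theorem implies the sufficiency of \eqref{eq:old} for $s,n\ge2$. A similar product appears in the group-RIP for block diagonal matrices \cite{KBM}, which covers the case of $\sigma=n$ and complex Gaussian $Q$ after a Fourier transform.

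\paragraph{Direct approaches}
Generic identifiability requires only order $s+\sigma$ measurements \cite{LLB}. Alternating minimization attains this order up to logarithms for random dictionaries and spectrally flat signals \cite{LLJB,LJ}. It is suggested in \cite[Section 2]{FRW} that the isometry property restricted to bisparse tensors $h\otimes b$ should hold at a similar sample size. Our lower bounds rule this out for filters that are sparse in the standard basis. The filters responsible for the first term are far from spectrally flat.

\paragraph{Logarithmic factors in restricted isometries}
For $k$-sparse vectors and randomly sampled rows of an $N\times N$ Fourier matrix, Haviv and Regev \cite{HR} showed that order $k\log(k)^2\log(N)$ rows suffice. Huang, Pang and Xu \cite{HPX} obtained a related bound for subsampled circulant matrices. Burstein, Iosevich and Krause \cite{BIK} recently reached $k\log(2k)\log(2eN/k)$ in the Fourier case. These results concern other ensembles. Even a verbatim analogue for $\calC$, with $k=s\sigma$ and $N=\mu n$, would multiply $s\sigma$ by two logarithms.

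Our proof borrows several ideas. Sorting frequencies by amplitude goes back to \cite{Bou,HR}. Paying for all scales with one relative-entropy potential is the principle of \cite{BIK}, and Lemma~\ref{lem:rep} is a block version of their Lemma~2.3. Our chaining cost is a form of Talagrand's functional $\gamma_{2,2}$, and we bound it by the partitioning scheme behind his ellipsoid theorem \cite{Tal}; see also \cite{vH}. Such square-summed functionals were recently applied to Gaussian matrices and tensors with independent entries \cite{BMM,DW}. The Gaussian smoothing in Lemma~\ref{lem:est} follows Catoni and Giulini \cite{CG}. The scale $\log\cdot\log\log$ is familiar from the selection of characters \cite{Tal98}.

\paragraph{Conclusion}
These works do not give the order of the HiRIP threshold. The main difficulty is to keep the cost of the messages apart from the cost of a maximum over $\mu$ frequencies. We do so by a backward induction along the chaining tree (Lemma~\ref{lem:back}) and by a form of the empirical method that uses two kinds of samples (Lemma~\ref{lem:est}).

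\section{Bisparse blind deconvolution with HiHTP}\label{sec:statements}
We use the random model of \cite{FRW}.

\begin{assumption}\label{ass}
$Q=UA$, where $A\in\K^{m,n}$ is fixed with $\delta_\sigma(A)<1$, and $U=\mu^{-1/2}\gamma\in\K^{\mu,m}$. The entries $\gamma_{k,i}$ are independent and centered, with $\E|\gamma_{k,i}|^2=1$ and $\E\exp(|\gamma_{k,i}|^2/R^2)\le2$.
\end{assumption}

We call $Q$ \emph{Gaussian} if $A$ is the identity and the $\gamma_{k,i}$ are standard Gaussians in $\K$.

\begin{theorem}\label{th:main}
Let $\delta_0,\epsilon\in(0,1)$ and let $Q$ satisfy Assumption~\ref{ass}. If
\begin{equation}\label{eq:new}
\mu\ge CR^4\delta_0^{-2}\,s\,\Big(\sigma\log\frac{en}\sigma+\log(2\mu)\log\frac{e\mu}s+\log\frac1\epsilon\Big),
\end{equation}
then with probability at least $1-\epsilon$,
\[
\delta_{(s,\sigma)}(\calC)\le(1+\delta_\sigma(A))\,\delta_0+\delta_\sigma(A).
\]
\end{theorem}

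Compared with \eqref{eq:old}, the factor $\log(s)^2\log(\mu n)$ has become $\log(e\mu/s)$, the factor $\log(n)$ has become $\log(en/\sigma)$, and the failure probability enters additively. The next theorem gives the converses.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] Let $Q\in\K^{\mu,n}$ be any matrix with $\norm Q_F^2\le n$, and let $\alpha\in(0,1]$. Suppose that
\begin{equation}\label{eq:sep}
\norm{h*Q(b-b')}\ge\alpha\norm h\norm{b-b'}
\end{equation}
for all $s$-sparse $h$ and all $\sigma$-sparse $b,b'$. Then
\[
\mu\ge\frac{c\,\alpha}{\log(2/\alpha)}\,s\sigma\log\frac{en}\sigma .
\]
\item[(ii)] Let $Q$ be Gaussian. With probability at least $1-Ce^{-c\sqrt\mu}$, there is an $s$-sparse unit vector $h$ with
\[
\norm{h*(Qe_0)}^2\ge\frac{s\log(\mu)\log(e\mu/s)}{72\mu}.
\]
\item[(iii)] If $Q$ is Gaussian and $s,n\ge2$, then $\E\,\delta_{(s,\sigma)}(\calC)\ge c\sqrt{s\sigma\log(en/\sigma)/\mu}$.
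\end{enumerate}
\end{theorem}

Suppose that some decoder, of any running time, recovers every bisparse $h\otimes b$ from $h*(Qb)+e$ with error at most $\tau\norm e$, for all $e$. Applying it to the midpoint of $h*(Qb)$ and $h*(Qb')$ gives \eqref{eq:sep} with $\alpha=1/\tau$. Part (i) therefore applies to all uniformly stable decoders.

\begin{cor}\label{cor:threshold}
Let $Q$ be Gaussian, $s\ge3$, $\sigma\ge2$ and $\mu_*=s\sigma\log(en/\sigma)+s\log(s)\log\log(s)$. The probability that $\delta_{(s,\sigma)}(\calC)\le\frac12$ is at least $1-e^{-c\mu/s}$ if $\mu\ge C\mu_*$, and at most $Ce^{-c\sqrt\mu}$ if $\mu\le c\mu_*$. Both statements remain true if the supremum defining $\delta_{(s,\sigma)}$ is restricted to tensors $h\otimes b$.
\end{cor}

Applying Theorem~\ref{th:hihtp} and the corollary with sparsities $(3s,\min(2\sigma,n))$, we see that HiHTP stably recovers all bisparse signals from $C\mu_*$ measurements.

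\begin{remark}
By Theorem~\ref{th:lower}(iii), the factor $\delta_0^{-2}$ on the first term of \eqref{eq:new} is of the right order. We do not know whether it is needed on the second term. That term is shown to be necessary for the isometry property with Gaussian $Q$; we do not claim that it is necessary for recovery.
\end{remark}

\subsection{Deconvolution and demixing}
Suppose that $N$ users transmit at once, so that one observes $\sum_{l\in[N]}h^l*(Q_lb^l)$. The lifted operator is $\mathcal M((w^l)_l)=\sum_l\calC_l(w^l)$, where $\calC_l$ is \eqref{eq:C} for $Q_l$. A tuple $(w^l)_l$ is \emph{$(S,s,\sigma)$-sparse} if every $w^l$ is $(s,\sigma)$-sparse and at most $S$ of them are nonzero. The constant $\delta_{(S,s,\sigma)}$ is defined accordingly.

\begin{cor}\label{cor:demix}
Let the $Q_l$ be independent and satisfy Assumption~\ref{ass} with $A$ the identity. Then $\delta_{(S,s,\sigma)}(\mathcal M)\le\delta_0$ with probability at least $1-\epsilon$, provided that
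\[
\mu\ge CR^4\delta_0^{-2}\,Ss\,\Big(\sigma\log\frac{en}\sigma+\log(N)+\log(2\mu)\log\frac{e\mu}s+\log\frac1\epsilon\Big).
\]
\end{cor}

\section{Proof of Theorem \ref{th:main}}\label{sec:upper}
There are five steps. We reduce the problem to a decoupled Gaussian chaos in the frequency domain, and then bound such chaoses by two geometric parameters. The third step proves a packing inequality, from which the fourth derives bounds on the parameters. The last step assembles the estimates. We use three standard facts \cite{LT,CT,Ver}.
\begin{enumerate}
\item[(F1)] An $a$-Lipschitz function $F$ of a standard Gaussian vector obeys $\PP(F>\E F+a\sqrt{2t})\le e^{-t}$.
\item[(F2)] For probability measures $p,p_0$, one has $\E_pf\le\KL(p\Vert p_0)+\log\E_{p_0}e^f$.
\item[(F3)] The unit sphere of $\R^d$ has a $\frac12$-net of at most $5^d$ points. For such a net, $\max_\theta\theta\cdot y\ge\frac12\norm y$ for all $y$. Hence its convex hull contains the ball of radius $\frac12$.
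\end{enumerate}

\subsection{Preliminaries}
Throughout, $V$ is a finite subset of the unit ball of $\C^m$ with $0\in V$. It will be a net for the encoded messages, and no incoherence of its elements is assumed. Define
\[
T(V,s)=\big\{u\in(\C^m)^\mu:\ u_k\in a_k\conv(V)\text{ for some }a\in\R_{\ge0}^\mu\text{ with }\norm a\le1,\ \norm a_1\le\sqrt s\big\}.
\]
Let $\calH_\gamma(u)=\mu^{-1/2}\sum_ke_k*(\gamma u_k)$. Then $\calC(w)=\calH_\gamma(Aw)$, with $A$ acting on each block. We can write $\calH_\gamma(u)=\sum_{k,i}\gamma_{k,i}f_{k,i}$, where $f_{k,i}(l)=\mu^{-1/2}u_{l-k}(i)$. Expanding the square gives
\begin{equation}\label{eq:split}
\norm{\calH_\gamma(u)}^2-\norm u^2=\sum_ku_k^*\Lambda u_k+Z(u),
\end{equation}
where $\Lambda$ is diagonal, $\Lambda_{ii}=\frac1\mu\sum_k(|\gamma_{k,i}|^2-1)$, and
\[
Z(u)=\sum_{(k,i)\ne(k',i')}\gamma_{k,i}\overline{\gamma_{k',i'}}\ip{f_{k,i},f_{k',i'}}.
\]

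\begin{lem}\label{lem:diag}
Let $t\ge1$ and $\tau=2\log|V|+t$. With probability at least $1-4e^{-t}$,
\[
\max_{v,v'\in V}|v^*\Lambda v'|\lesssim R^2\big(\sqrt{\tau/\mu}+\tau/\mu\big).
\]
\end{lem}
\begin{proof}
The number $v^*\Lambda v'$ is a linear combination of the independent centered variables $|\gamma_{k,i}|^2-1$, whose subexponential norms are $\lesssim R^2$. The coefficients $\overline{v(i)}v'(i)/\mu$ have Euclidean norm at most $\mu^{-1/2}$ and modulus at most $\mu^{-1}$. Apply Bernstein's inequality \cite[Theorem 2.8.2]{Ver} to the real and imaginary parts, and take a union bound.
\end{proof}

Let $g_j$, $j\in[\mu]$, be independent standard complex Gaussian vectors in $\C^m$, which we call \emph{rows}. Put $Gx=(g_j^{\mathsf T}x_j)_{j\in[\mu]}$ for $x\in(\C^m)^\mu$, and let $G'$ be an independent copy of $G$.

\begin{lem}\label{lem:dec}
For every bounded set $T\subseteq(\C^m)^\mu$ and every $t\ge1$,
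\[
\Big\Vert\sup_{u\in T}|Z(u)|\Big\Vert_{L^t}\lesssim R^2\Big\Vert\sup_{u\in T}|\ip{G\hat u,G'\hat u}|\Big\Vert_{L^t}.
\]
\end{lem}
\begin{proof}
Let $I$ be a uniformly random set of index pairs. Then $Z(u)$ is four times the average over $I$ of the same sum restricted to $(k,i)\in I$ and $(k',i')\notin I$. For fixed $I$, we may take the second factor from an independent copy $\gamma'$ without changing the law of the process. The restricted sum is then a conditional expectation of $\ip{\calH_\gamma(u),\calH_{\gamma'}(u)}$. By Jensen's inequality, the left side is at most
\[
4\Big\Vert\sup_{u\in T}|\ip{\calH_\gamma(u),\calH_{\gamma'}(u)}|\Big\Vert_{L^t}.
\]

The supremum is a seminorm in $\gamma$ and a seminorm in $\gamma'$. For any seminorm $F$, we have $\norm{F(\gamma)}_{L^t}\lesssim R\norm{F(\tilde\gamma)}_{L^t}$, where $\tilde\gamma$ is standard complex Gaussian. To see this, symmetrize $\gamma$ by random signs and separate real and imaginary parts. The resulting variables have tails at most $2e^{-x^2/R^2}\le C\,\PP(R|\xi|>x)$, with $\xi$ standard normal. By \cite[Lemma 4.6]{LT}, such tail domination between independent symmetric sequences implies domination of the $L^t$ norms of seminorms, with the same factor $C$. Finally, $\norm{F(\re\tilde\gamma)}_{L^t}\le\norm{F(\tilde\gamma)}_{L^t}$ by Jensen's inequality.

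Apply this comparison to $\gamma$ and to $\gamma'$. The Fourier transform of $\calH_{\tilde\gamma}(u)$ is $G\hat u$, where $g_j(i)=\mu^{-1/2}\sum_k\chi_j(k)\tilde\gamma_{k,i}$ are independent standard complex Gaussians. Parseval's identity completes the proof.
\end{proof}

\subsection{Suprema of chaos processes with independent rows}
Let $\calX\subseteq(\C^m)^\mu$ be finite. The first parameter measures the length of successively finer descriptions of its points.

\begin{definition}
Let $\lambda>0$ and $\lambda_\nu=2^{-\nu}\lambda$. A \emph{tree of scale $\lambda$ and cost $\Gamma$} is a sequence of successively finer partitions $\calB_0=\{\calX\},\calB_1,\dots$ of $\calX$. At each level $\nu$, every cell $B\in\calB_\nu$ has a center $c^B\in(\C^m)^\mu$ and a length $\ell(B)\ge0$. The center at level $0$ is zero. Writing $B_\nu(x)$ for the cell of $x$ at level $\nu$, we require for all $x$ and $\nu$ that
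\[
\norm{x-c^{B_\nu(x)}}_\infty\le\lambda_\nu,\qquad\sum_{B\in\calB_\nu}e^{-\ell(B)}\le1,\qquad\sum_{\nu\ge0}\lambda_\nu^2\,\ell(B_\nu(x))\le\Gamma^2 .
\]
\end{definition}

The $\gamma_2$-functional used in \cite{KMR,FRW} corresponds to the larger sum $\sum_\nu\lambda_\nu\sqrt{\ell(B_\nu(x))}$. To work with $\Gamma$ instead, we need a second parameter.

\begin{definition}
A random vector $z\in\C^\mu$ is \emph{predictable} if it is produced in finitely many rounds of the following kind. As a function of the rows uncovered so far, one chooses a set $J$ of new indices and the values $z_j$, $j\in J$. Then the rows $g_j$, $j\in J$, are uncovered. Entries that are never chosen are zero. We set
\[
\omega=\omega(\calX)=\sup\Big\{\E\max_{x\in\calX}\re\ip{Gx,z}\ :\ z\text{ predictable},\ \norm z\le1\Big\}.
\]
\end{definition}

\begin{theorem}\label{th:chaos}
Suppose that $\norm x\le1$ on $\calX$, and that $\calX$ has a tree of scale $\lambda$ and cost $\Gamma$. Let $t\ge1$ and $\Gamma_t=\Gamma+\omega+\lambda\sqrt t$. With probability at least $1-Ce^{-t}$,
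\[
\max_{x\in\calX}|\ip{Gx,G'x}|\lesssim\Gamma_t+\Gamma_t^2 .
\]
\end{theorem}

The key lemma compares a vector $z$ chosen with full knowledge of $G$ with a predictable one. Its point is that $\omega$ is paid once, and not at every level.

\begin{lem}\label{lem:back}
Let $\calY$ be a finite set. To each $y\in\calY$ attach $x\in\calX$, $c\in(\C^m)^\mu$, disjoint sets $J_1,\dots,J_K\subseteq[\mu]$, and a vector $z$ supported on their union with $\norm z\le\zeta$. Let $\calD_0=\{\calY\},\calD_1,\dots,\calD_K$ be successively finer partitions, with lengths satisfying $\sum_{D\in\calD_\nu}e^{-\ell(D)}\le1$. Assume that for all $y$ and $1\le\nu\le K$:
\begin{enumerate}
\item[(a)] $J_\nu$ and the restrictions of $z$ and $c$ to $J_\nu$ depend only on the cell $D_\nu(y)$;
\item[(b)] $\norm{x_j-c_j}\le2^{-\nu}\rho$ for $j\in J_\nu$;
\item[(c)] $\sum_{\nu=1}^K4^{-\nu}\rho^2\ell(D_\nu(y))\le E^2$.
\end{enumerate}
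Then for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\max_{y\in\calY}\re\ip{G(x-c),z}\le\zeta\,(\omega+2E+2\rho\sqrt t).
\]
\end{lem}
\begin{proof}
For $D\in\calD_\nu$ with $\nu\ge1$, let $\E_D$ denote integration over the rows indexed by $J_\nu(D)$. Define functions of the rows by backward induction:
\[
F_D=\max_{y\in D}\re\ip{G(x-c),z}\quad(D\in\calD_K),\qquad
F_D=\max_{D'\in\calD_{\nu+1},\,D'\subseteq D}\E_{D'}F_{D'}\quad(D\in\calD_\nu,\ \nu<K).
\]
For $D\in\calD_\nu$, the function $F_D$ depends only on the rows in $J_1(D)\cup\dots\cup J_\nu(D)$. In particular, the function at level $0$ is a number $F_0$.

Let $D\in\calD_\nu$ with $\nu\ge1$. By (a) and (b), for every $y\in D$ the function $\re\ip{G(x-c),z}$ is Lipschitz in the rows of $J_\nu(D)$, with constant $a_D=2^{-\nu}\rho\norm{z|_{J_\nu}}$. Maxima and integration over other rows preserve this property, so $F_D$ has it too. By (F1), conditionally on the other rows,
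\[
F_D\le\E_DF_D+a_D\sqrt{2(\ell(D)+\nu+t)}
\]
fails with probability at most $e^{-\ell(D)-\nu-t}$. These probabilities sum to at most $e^{-t}$ over all levels and cells. Suppose that none of the inequalities fails. Since $\E_{D_\nu(y)}F_{D_\nu(y)}\le F_{D_{\nu-1}(y)}$, telescoping and Cauchy--Schwarz give, for every $y$,
\[
\re\ip{G(x-c),z}\le F_0+\zeta\Big(2\sum_{\nu=1}^K4^{-\nu}\rho^2\big(\ell(D_\nu(y))+\nu+t\big)\Big)^{1/2}\le F_0+\zeta(2E+2\rho\sqrt t).
\]

It remains to show that $F_0\le\zeta\omega$. Put $D^*_0=\calY$, and let $D_\nu^*$ be the first subcell attaining the maximum that defines $F_{D^*_{\nu-1}}$. This choice depends only on the rows in the sets $J_1,\dots,J_{\nu-1}$ already selected. Conditionally on those, the rows in $J_\nu(D_\nu^*)$ are standard Gaussian. Hence $F_{D_\nu^*}$ is a martingale, and $F_0=\E F_{D_K^*}$.

By (a), the path $(D_\nu^*)$ defines a predictable vector $z^*$ with $\norm{z^*}\le\zeta$. It also fixes each relevant block $c_j^*$ before $g_j$ is uncovered, so $\E\ip{Gc^*,z^*}=0$. Therefore
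\[
F_0\le\E\max_{x\in\calX}\re\ip{Gx,z^*}-\E\re\ip{Gc^*,z^*}\le\zeta\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:chaos}]
\emph{Step 1: sorting the frequencies.}
For $\nu\ge1$, let $J_\nu(x)$ be the set of $j$ for which $\nu$ is the first level with $\norm{c_j^{B_\nu(x)}}>2\lambda_\nu$. This set depends only on $B_\nu(x)$. For $j\in J_\nu(x)$ we have $\lambda_\nu<\norm{x_j}\le3\lambda_{\nu-1}=6\lambda_\nu$. In particular,
\begin{equation}\label{eq:levels}
\sum_\nu\lambda_\nu^2|J_\nu(x)|\le\norm x^2\le1 .
\end{equation}
If $j$ lies in none of these sets, then $x_j=0$. As $\calX$ is finite, all $J_\nu(x)$ are empty beyond some level $K$.

Put $x^{(0)}=x$. For $d\ge1$, put $x_j^{(d)}=x_j-c_j^{B_{\nu+d}(x)}$ if $j\in J_\nu(x)$, and $x^{(d)}_j=0$ if $x_j=0$. For all $d\ge0$ and $j\in J_\nu(x)$, we then have $\norm{x^{(d)}_j}\le6\lambda_{\nu+d}$, and $x_j-x_j^{(d)}$ depends only on $B_{\nu+d}(x)$. Let
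\[
M_d=\max_x\norm{Gx^{(d)}},\qquad M_d'=\max_x\norm{G'x^{(d)}}.
\]
For each $d$ we apply Lemma~\ref{lem:back} a bounded number of times, with $\rho=6\lambda_d$ and with $t+d$ in place of $t$. The total failure probability is at most $Ce^{-t}$, and $\rho\sqrt{t+d}\le6\lambda\sqrt t$.

\emph{Step 2: the residuals.}
For each nonempty $J$, fix a net of the unit sphere of $\C^J$ as in (F3). Let $\Theta_\nu(J)$ consist of its multiples by numbers in $2^{-\nu-1}\mathbb Z\cap[0,1]$, and let $\Theta_\nu(\emptyset)=\{0\}$. Then $\log|\Theta_\nu(J)|\le4|J|+\nu+2$. Let $\calY$ be the set of pairs $(x,z)$ such that $\norm z\le1$, $z|_{J_\nu(x)}\in\Theta_\nu(J_\nu(x))$ for all $\nu$, and $z$ vanishes elsewhere.

Suppose that $f=Gx^{(d)}\ne0$. Round $\norm{f|_{J_\nu}}/\norm f$ down to a multiple $\beta_\nu$ of $2^{-\nu-1}$, and take $z|_{J_\nu}$ to be $\beta_\nu$ times the best net point. Then $(x,z)\in\calY$ and
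\[
\re\ip{f,z}\ge\tfrac12\sum_\nu\beta_\nu\norm{f|_{J_\nu}}\ge\tfrac12\norm f\Big(1-\sum_{\nu\ge1}2^{-\nu-1}\Big)=\tfrac14\norm f .
\]
Take $c=x-x^{(d)}$. A cell of level $\nu\ge1$ is specified by $B_{\nu+d}(x)$ and $z|_{J_1},\dots,z|_{J_\nu}$. We give it the length
\[
\ell(B_{\nu+d}(x))+\sum_{i=1}^\nu\big(4|J_i(x)|+i+2\big).
\]
These lengths satisfy the summability condition of Lemma~\ref{lem:back}, and (a) and (b) hold. By \eqref{eq:levels} and geometric summation, (c) holds with $E^2\lesssim\Gamma^2+4^{-d}+\lambda^2$. The lemma, applied to $G$ and to $G'$, gives
\begin{equation}\label{eq:resid}
M_d+M_d'\lesssim2^{-d}+\Gamma_t .
\end{equation}

\emph{Step 3: the increments.}
Write $\Delta=x^{(d)}-x^{(d+1)}$. Then
\begin{equation}\label{eq:incr}
\ip{Gx^{(d)},G'x^{(d)}}-\ip{Gx^{(d+1)},G'x^{(d+1)}}=\ip{Gx^{(d)},G'\Delta}+\ip{G\Delta,G'x^{(d+1)}} .
\end{equation}
On $J_\nu(x)$, the tensor $\Delta$ depends only on $B_{\nu+d+1}(x)$. Condition on $G'$. For each $\varepsilon\in\{\pm1,\pm\iota\}$, apply Lemma~\ref{lem:back} with $\calY=\calX$, with $\calD_\nu=\calB_{\nu+d+1}$ for $\nu\ge1$, and with
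\[
c=x-x^{(d)},\qquad z=\varepsilon G'\Delta,\qquad\zeta=M'_d+M'_{d+1},\qquad E=12\Gamma .
\]
This gives $|\ip{Gx^{(d)},G'\Delta}|\lesssim(M_d'+M_{d+1}')\Gamma_t$ for all $x$. The last term of \eqref{eq:incr} is treated in the same way, conditioning on $G$ and taking $c=x-x^{(d+1)}$. By \eqref{eq:resid}, the modulus of \eqref{eq:incr} is $\lesssim(2^{-d}+\Gamma_t)\Gamma_t$.

\emph{Step 4: summation.}
Let $d_*$ be the least $d\ge0$ with $2^{-d}\le\Gamma_t$. For $d<d_*$, the last bound is $\lesssim2^{-d}\Gamma_t$. Hence
\[
|\ip{Gx,G'x}|\lesssim\sum_{d<d_*}2^{-d}\Gamma_t+M_{d_*}M'_{d_*}\lesssim\Gamma_t+\Gamma_t^2.\qedhere
\]
\end{proof}

\subsection{An empirical method with two kinds of samples}
As in Maurey's method, we write tensors as expectations. For a probability distribution $p$ on $[\mu]\times V$, define $\mm(p)\in(\C^m)^\mu$ by
\[
\mm(p)_j=\E_{(k,v)\sim p}\,\chi_j(k)v .
\]
Note that $\norm{\mm(p)}_\infty\le1$. Let $\calP$ be the compact convex set of those $p$ whose first marginal $q$ satisfies $\KL(q\Vert\mathrm{unif})\le\log(4\mu/s)$.

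\begin{lem}\label{lem:rep}
For every $u\in T(V,s)$ there is $p\in\calP$ with $\hat u=\sqrt{s/\mu}\;\mm(p)$.
\end{lem}
\begin{proof}
With $a$ as in the definition of $T(V,s)$, put $q(k)=a_k/\sqrt s+(1-\norm a_1/\sqrt s)/\mu$. This is a probability vector with $\norm q\le2/\sqrt s$. By Jensen's inequality, $\KL(q\Vert\mathrm{unif})\le\log(\mu\norm q^2)\le\log(4\mu/s)$. Since $0\in V$, we have $u_k\in\sqrt s\,q(k)\conv(V)$. Thus $u_k=\sqrt s\sum_vp(k,v)v$ for some $p$ with first marginal $q$.
\end{proof}

Let $L=\lceil\log(2\mu)\rceil$. The usual empirical method approximates $\mm(p)$ within $r^{-1/2}$ at all frequencies by drawing $rL$ samples. Each sample carries $\log|V|$ units of information, and this produces the product that we must avoid. We therefore draw only $r$ exact samples and supplement them with $rL$ noisy ones, which carry little information about $v$.

Identify $\C^m$ with $\R^{2m}$. Let $\tilde p$ be the law of $(k,v+\xi)$, where $(k,v)\sim p$ and $\xi\sim N(0,I_{2m})$ are independent.

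\begin{lem}\label{lem:est}
For each integer $r\ge1$ there is an estimator $\mm^*$, which is a function of $r$ samples from $p$ and $rL$ samples from $\tilde p$, all independent, such that $\E\norm{\mm^*-\mm(p)}_\infty\le C/\sqrt r$ for every $p$.
\end{lem}
\begin{proof}
Let $f$ range over the real and imaginary parts of the characters. These are at most $e^L$ functions from $[\mu]$ to $[-1,1]$. It suffices to estimate all the vectors $y_f=\E_pf(k)v\in\R^{2m}$.

Let $(k_l,v_l)_{l\le r}$ be the exact samples. Put $\bar y_f=\frac1r\sum_lf(k_l)v_l$, and let $\tilde y_f$ be the corresponding average of the noisy samples. Let $\Pi$ project onto the eigenspaces of $\Sigma=\frac1r\sum_lv_lv_l^{\mathsf T}$ with eigenvalue greater than $1/L$. Its rank is at most $L$, because $\operatorname{tr}\Sigma\le1$. We estimate $y_f$ by
\[
\Pi\tilde y_f+(I-\Pi)\bar y_f .
\]

\emph{The range of $\Pi$.}
Condition on the exact samples. For a unit vector $\beta$, Hoeffding's lemma and the Gaussian moment generating function give $\E\exp(\theta\,\beta\cdot(\tilde y_f-y_f))\le\exp(\theta^2/(rL))$ for all $\theta\in\R$. Taking the maximum over $f$ and over a net of the unit sphere of the range of $\Pi$, we get
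\begin{equation}\label{eq:heavy}
\E\max_f\norm{\Pi(\tilde y_f-y_f)}\le2\sqrt{\frac{4\log(e^L5^L)}{rL}}\le\frac7{\sqrt r}.
\end{equation}

\emph{The kernel of $\Pi$.}
Put $\eta=L/\sqrt r$, $\psi(x)=\eta^{-1}\log\cosh(\eta x)$ and $\varphi(x)=\psi(3x)/3$. The function $\varphi$ is even, $1$-Lipschitz and increasing in $|x|$, with $0\le\varphi(x)\le\frac32\eta x^2$. By convexity,
\begin{equation}\label{eq:three}
\psi(x_1+x_2+x_3)\le\varphi(x_1)+\varphi(x_2)+\varphi(x_3).
\end{equation}
Let $(k_l',v_l')$ be independent copies of the exact samples, and let $X_{l,f}=f(k_l)v_l-f(k_l')v_l'$. For $\beta\in\R^{2m}$, define
\[
W(f,\beta)=\sum_{l\le r}\big(\beta\cdot X_{l,f}-\psi(\beta\cdot X_{l,f})\big).
\]
Every symmetric variable $X$ satisfies $\E[e^X/\cosh X]=1$. Thus $\E e^{\eta W(f,\beta)}=1$.

Let $\vartheta\sim N(0,L^{-1}I_{2m})$. For $\norm\beta\le1$, the law of $\beta+\vartheta$ has relative entropy at most $L/2$ with respect to that of $\vartheta$. By (F2),
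\[
\eta\,\E_\vartheta W(f,\beta+\vartheta)\le\frac L2+\log\sum_{f'}\E_\vartheta e^{\eta W(f',\vartheta)} .
\]
The right side depends on neither $f$ nor $\beta$, and its expectation is at most $3L/2$. Consequently,
\[
\E\sup_{f,\,\norm\beta\le1}\frac1r\E_\vartheta W(f,\beta+\vartheta)\le\frac3{2\sqrt r}.
\]
Put $\bar\varphi(\beta)=\frac1r\sum_l\varphi(\beta\cdot v_l)$, and mark the averages over the copies by primes. Since $\norm{X_{l,f}}\le2$, we have $\E_\vartheta\varphi(\vartheta\cdot X_{l,f})\le6\eta/L=6/\sqrt r$. Hence \eqref{eq:three} gives
\[
\frac1r\E_\vartheta W(f,\beta+\vartheta)\ge\beta\cdot(\bar y_f-\bar y_f')-\bar\varphi(\beta)-\bar\varphi'(\beta)-\frac6{\sqrt r}.
\]
Integrating out the copies with Jensen's inequality, we obtain
\[
\E\sup_{f,\,\norm\beta\le1}\big[\beta\cdot(\bar y_f-y_f)-\bar\varphi(\beta)-\E\bar\varphi(\beta)\big]\le\frac8{\sqrt r}.
\]
Symmetrization with signs $\varepsilon_l$ and the contraction principle for the $1$-Lipschitz function $\varphi$ \cite[Theorem 4.12]{LT} give
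\[
\E\sup_{\norm\beta\le1}\big[\E\bar\varphi(\beta)-\bar\varphi(\beta)\big]\le\frac4r\,\E\Big\Vert\sum_l\varepsilon_lv_l\Big\Vert\le\frac4{\sqrt r}.
\]
Adding the last two bounds yields
\[
\E\sup_{f,\,\norm\beta\le1}\big[\beta\cdot(\bar y_f-y_f)-2\bar\varphi(\beta)\big]\le\frac{12}{\sqrt r}.
\]
If $\Pi\beta=0$ and $\norm\beta\le1$, then $2\bar\varphi(\beta)\le3\eta\,\beta^{\mathsf T}\Sigma\beta\le3/\sqrt r$. Restricting the supremum to such $\beta$ shows that $\E\max_f\norm{(I-\Pi)(\bar y_f-y_f)}\le15/\sqrt r$. Together with \eqref{eq:heavy}, this proves the lemma.
\end{proof}

We now measure the information in the samples. Let $p_0$ be uniform on $[\mu]\times V$, and let $\pi_0$ be the product of the uniform law on $[\mu]$ with $N(0,I_{2m})$. Define
\[
\Phi(p)=\KL(p\Vert p_0)+L\cdot\KL(\tilde p\Vert\pi_0).
\]
This function is nonnegative and lower semicontinuous. For $p\in\calP$, the chain rule and convexity of relative entropy give $\KL(p\Vert p_0)\le\log(4\mu/s)+\log|V|$ and $\KL(\tilde p\Vert\pi_0)\le\log(4\mu/s)+\frac12$. Hence, on $\calP$,
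\begin{equation}\label{eq:H}
\Phi\le H:=\log|V|+(L+1)\log\frac{4\mu}s+\frac L2,\qquad 1\le H\lesssim\log|V|+\log(2\mu)\log\frac{e\mu}s .
\end{equation}

\begin{lem}\label{lem:pack}
Let $0<\theta\le1$. Suppose that $p_1,\dots,p_N\in\calP$ satisfy $\norm{\mm(p_l)-\mm(p_{l'})}_\infty>\theta$ for $l\ne l'$, and let $\bar p$ be their average. Then
\[
\log N\le C\theta^{-2}\Big(\frac1N\sum_l\Phi(p_l)-\Phi(\bar p)\Big).
\]
\end{lem}
\begin{proof}
We may assume $N\ge2$. Choose $l$ uniformly, and draw the samples of Lemma~\ref{lem:est} from $p_l$ and $\tilde p_l$. The mutual information between $l$ and one exact sample is $\frac1N\sum_l\KL(p_l\Vert p_0)-\KL(\bar p\Vert p_0)$. The analogous identity holds for one noisy sample, since $p\mapsto\tilde p$ is affine. The samples are independent given $l$. Their joint mutual information $\mathrm I$ with $l$ is therefore at most $r$ times the bracket in the statement.

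By Lemma~\ref{lem:est} and Markov's inequality, for some $r\lesssim\theta^{-2}$ the point $\mm(p_{l'})$ nearest to $\mm^*$ identifies $l$ with probability at least $0.99$. Fano's inequality \cite{CT} then gives $\log N-\mathrm I\le0.06+0.01\log N\le\frac12\log N$.
\end{proof}

\subsection{Estimating the parameters in Theorem \ref{th:chaos}}

\begin{proposition}\label{prop:par}
Every finite set $\calX\subseteq\lambda\,\mm(\calP)$ satisfies $\omega(\calX)\le\lambda\sqrt H$ and has a tree of scale $\lambda$ and cost $\Gamma\lesssim\lambda\sqrt H$.
\end{proposition}
\begin{proof}
\emph{The width.}
Let $z$ be predictable with $\norm z\le1$, and put $Y_{k,v}=\re\sum_j\overline{z_j}\chi_j(k)g_j^{\mathsf T}v$. Conditionally on the past, a round with index set $J$ adds to $Y_{k,v}$ a centered Gaussian of variance at most $\frac12\norm{z|_J}^2$. Thus $\E e^{\theta Y_{k,v}}\le e^{\theta^2/4}$. Since $\re\ip{G\mm(p),z}=\E_pY_{k,v}$, (F2) gives
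\[
\theta\,\E\sup_{p\in\calP}\re\ip{G\mm(p),z}\le H+\E\log\E_{p_0}e^{\theta Y_{k,v}}\le H+\theta^2/4 .
\]
Take $\theta=2\sqrt H$.

\emph{The tree.}
Define
\[
\phi(c,\rho)=\min\{\Phi(p):p\in\calP,\ \norm{\lambda\mm(p)-c}_\infty\le\rho\}
\]
whenever the set is nonempty. The root has center $0$ and length $0$. Suppose that a cell $B$ of level $\nu$ has been constructed. For $x\in B$, put
\[
i(x)=\big\lceil4^\nu\big(\phi(x,\lambda_{\nu+3})-\phi(c^B,2\lambda_\nu)\big)\big\rceil .
\]
This integer is nonnegative, because the ball of radius $\lambda_{\nu+3}$ about $x$ lies in the ball of radius $2\lambda_\nu$ about $c^B$.

For each value $i$ that occurs, choose a maximal subset $x_1,\dots,x_N$ of $\{x\in B:i(x)=i\}$ with pairwise $\norm\cdot_\infty$-distances greater than $\lambda_{\nu+1}$. Let $p_l$ attain $\phi(x_l,\lambda_{\nu+3})$. The points $\lambda\mm(p_l)$ are more than $\lambda_{\nu+2}$ apart. They lie within $2\lambda_\nu$ of $c^B$, and so does their average $\lambda\mm(\bar p)$. Hence
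\[
\Phi(p_l)-\Phi(\bar p)\le\phi(x_l,\lambda_{\nu+3})-\phi(c^B,2\lambda_\nu)\le4^{-\nu}i .
\]
Lemma~\ref{lem:pack} with $\theta=2^{-\nu-2}$ gives $\log N\le C_1i$ for a universal $C_1$.

Split $\{x\in B:i(x)=i\}$ according to the nearest $x_l$. The parts become cells of level $\nu+1$, with centers $x_l$ and length $\ell(B)+(C_1+1)i+1$. By maximality, their points are within $\lambda_{\nu+1}$ of their centers. The summability condition on the lengths is preserved, since $\sum_{i\ge0}e^{C_1i}e^{-(C_1+1)i-1}\le1$.

To bound the cost, fix $x$ and write $\ell_\nu=\ell(B_\nu(x))$. The ball of radius $2\lambda_\nu$ about $c^{B_\nu(x)}$ lies in the ball of radius $\lambda_{\nu-2}=4\lambda_\nu$ about $x$. Therefore
\[
4^{-\nu}(\ell_{\nu+1}-\ell_\nu)\lesssim4^{-\nu}+\phi(x,\lambda_{\nu+3})-\phi(x,\lambda_{\nu-2}).
\]
As $0\le\phi\le H$, the differences on the right sum to at most $5H$. We conclude that
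\[
\sum_\nu\lambda_\nu^2\ell_\nu=\frac{\lambda^2}3\sum_\nu4^{-\nu}(\ell_{\nu+1}-\ell_\nu)\lesssim\lambda^2H.\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proposition}\label{prop:off}
Let $\kappa,t\ge1$, and let $T\subseteq\kappa\,T(V,s)$ be contained in the unit ball. Put $\varrho^2=\kappa^2s(H+t)/\mu$. With probability at least $1-e^{-t}$,
\[
\sup_{u\in T}|Z(u)|\lesssim R^2(\varrho+\varrho^2).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:rep}, the Fourier transform of $T$ lies in $\lambda\,\mm(\calP)$, with $\lambda=\kappa\sqrt{s/\mu}$. It also lies in the unit ball. Apply Proposition~\ref{prop:par} and Theorem~\ref{th:chaos} to a finite subset $\calX$ of it. Integrating the tail bound shows that $\max_{x\in\calX}|\ip{Gx,G'x}|$ has $L^t$ norm $\lesssim\varrho+\varrho^2$. By monotone convergence along a countable dense subset, the same holds for the full supremum. Lemma~\ref{lem:dec} and Markov's inequality finish the proof.
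\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For each support of size $\sigma$, take a net as in (F3) of the unit vectors in $\K^n$ supported there. Let $\calN$ be the union of these nets and $\{0\}$. Then $\log|\calN|\lesssim\sigma\log(en/\sigma)$, and every $\sigma$-sparse $b$ lies in $2\norm b\conv(\calN)$. Put $A_0=(1+\delta_\sigma(A))^{-1/2}A$ and $V=A_0\calN$, which is a subset of the unit ball.

Let $w$ be $(s,\sigma)$-sparse with $\norm w\le1$, and let $u=A_0w$. Then $\norm u\le1$ and $u_k\in2\norm{w_k}\conv(V)$. It follows that $u\in2\,T(V,s)$ and
\begin{equation}\label{eq:diag}
\Big|\sum_ku_k^*\Lambda u_k\Big|\le4\max_{v,v'\in V}|v^*\Lambda v'| .
\end{equation}
Take $\kappa=2$ and $t=\log(5/\epsilon)$. Note that $R\ge1$ by Jensen's inequality. By \eqref{eq:H}, condition \eqref{eq:new} makes $\varrho$ and $\sqrt{\tau/\mu}$ at most a small multiple of $\delta_0/R^2$. Combining \eqref{eq:split}, Lemma~\ref{lem:diag} and Proposition~\ref{prop:off}, we find that with probability at least $1-\epsilon$, all such $u$ satisfy $|\norm{\calH_\gamma(u)}^2-\norm u^2|\le\delta_0$. This means that
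\[
\big|\norm{\calC(w)}^2-\norm{Aw}^2\big|\le(1+\delta_\sigma(A))\,\delta_0 .
\]
Finally, the RIP of $A$, applied to each block, gives $|\norm{Aw}^2-\norm w^2|\le\delta_\sigma(A)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:demix}]
Put $\gamma=\sqrt\mu\,[Q_0,\dots,Q_{N-1}]$ and $u_k=\sum_le_l\otimes w_k^l$, so that $\mathcal M((w^l)_l)=\calH_\gamma(u)$. Take $V=\{e_l\otimes v:l\in[N],\,v\in\calN\}$. Then $\log|V|\lesssim\log(N)+\sigma\log(en/\sigma)$.

For an $(S,s,\sigma)$-sparse tuple of norm at most one, we have $u_k\in2a_k\conv(V)$ with $a_k=\sum_l\norm{w_k^l}$. By Cauchy--Schwarz, $\norm a\le\sqrt S$ and $\norm a_1\le\sqrt{Ss}$. Thus $u\in2\sqrt S\,T(V,s)$, while $\norm u\le1$. Since $\Lambda$ is diagonal, $u_k^*\Lambda u_k$ splits into a sum over $l$, and \eqref{eq:diag} still holds. Conclude as before, with $\kappa=2\sqrt S$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}
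For part (i) of Theorem~\ref{th:lower}, we use that a smooth filter of length $s$ passes only about $\mu/s$ frequencies. For part (ii), we use that one filter can resonate with about $\log(e\mu/s)$ prescribed frequencies at once.

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) There is a set $\mathcal E$ of real $\sigma$-sparse vectors in the unit ball, pairwise at least $\frac12$ apart, with $\log|\mathcal E|\gtrsim\sigma\log(en/\sigma)$. If $n<16\sigma$, a volume comparison gives $2^\sigma$ such vectors on a single support. Otherwise, take the normalized indicators of at least $(n/4\sigma)^{\sigma/2}$ sets of size $\sigma$ whose pairwise intersections are smaller than $\sigma/2$ \cite[Lemma 10.12]{FR}.

Represent $[\mu]$ by the integers in $(-\mu/2,\mu/2]$. Let $r=\lceil s/2\rceil$, and let $h$ be the tent $k\mapsto(r-|k|)_+$, normalized to unit norm. It is $s$-sparse. Before normalization, its squared norm is at least $2r^3/3$, and that of its cyclic difference is at most $2r$. Since $|e^{2\pi\iota j/\mu}-1|\ge4|j|/\mu$, Parseval's identity gives
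\begin{equation}\label{eq:smooth}
\sum_j\big(1+(sj/\mu)^2\big)|\hat h(j)|^2\le1+\frac{s^2}{16}\cdot\frac3{r^2}\le2 .
\end{equation}

Choose a frequency $j_0$ and a signed permutation matrix $P$ uniformly and independently. For $b\in\mathcal E$, let $y_b(j)$ be the Fourier coefficient of $(\overline{\chi_{j_0}}h)*(QPb)$ at $j_0+j$. That is,
\[
y_b(j)=\sqrt\mu\,\hat h(j)\,\widehat{QPb}(j_0+j).
\]
By \eqref{eq:sep}, the vectors $y_b$ are pairwise at least $\alpha/2$ apart. If $\K=\R$, this follows by applying \eqref{eq:sep} to the real and imaginary parts of the filter. Moreover,
\[
\E|y_b(j)|^2=|\hat h(j)|^2\,\norm b^2\,\norm Q_F^2/n\le|\hat h(j)|^2 .
\]
By \eqref{eq:smooth} and Markov's inequality, there are $j_0$ and $P$ such that at least half of the $b\in\mathcal E$ satisfy
\[
\sum_j\big(1+(sj/\mu)^2\big)|y_b(j)|^2\le4 .
\]
Put $J=16\mu/(\alpha s)$. For these $b$, the part of $y_b$ on $\{|j|>J\}$ has norm at most $\alpha/8$. The restrictions to $\{|j|\le J\}$ are therefore at least $\alpha/4$ apart. They lie in a ball of radius $2$ in real dimension at most $4J+2$. Comparing volumes gives $|\mathcal E|/2\le(1+16/\alpha)^{4J+2}$, and (i) follows on taking logarithms.

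\medskip
(ii) In both the real and the complex case, the numbers $\xi_j=\mu|\widehat{Qe_0}(j)|^2$, $0<j<\mu/2$, are independent exponential variables of mean one. Each exceeds $\frac12\log\mu$ with probability $\mu^{-1/2}$. Let $d=\lfloor\log_3(3\mu/s)\rfloor$, so that $d\ge\frac13\log(e\mu/s)$. By Chernoff's bound, with probability at least $1-Ce^{-c\sqrt\mu}$ there are $d$ distinct frequencies $j_1,\dots,j_d$ with $\xi_{j_l}\ge\frac12\log\mu$.

Cut the unit circle into three equal arcs, and classify $k\in[\mu]$ by the arcs containing $\chi_{j_1}(k),\dots,\chi_{j_d}(k)$. Some class has at least $\mu3^{-d}\ge s/3$ elements. Let $h$ be the normalized indicator of $\lceil s/3\rceil$ of them. An average of points of one arc has modulus at least $\frac12$, so $|\hat h(j_l)|^2\ge s/(12\mu)$ for every $l$. Hence
\[
\norm{h*(Qe_0)}^2\ge\sum_{l\le d}\xi_{j_l}|\hat h(j_l)|^2\ge\frac{ds\log\mu}{24\mu},
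\]
which proves (ii).

\medskip
(iii) Let $w=e_0\otimes e_0$ and $w'=(s-1)^{-1/2}\sum_{k=1}^{s-1}e_k\otimes b_k$, where the $b_k$ are real $\sigma$-sparse unit vectors with $b_k(0)=0$. The tensors $w\pm w'$ are $(s,\sigma)$-sparse, so polarization gives $\delta_{(s,\sigma)}(\calC)\ge\re\ip{\calC(w'),Qe_0}$.

Condition on $Qe_0$. For each $k$, the variables $\re\ip{e_k*(Qe_i),Qe_0}$, $i\ne0$, are independent centered Gaussians with a common variance of at least $\norm{Qe_0}^2/(2\mu)$. Among $n-1$ standard Gaussians, the $\min(\sigma,n-1)$ largest in modulus have expected Euclidean norm $\gtrsim\sqrt{\sigma\log(en/\sigma)}$; to see this, take maxima over disjoint groups of equal size. Optimizing each $b_k$ and using $\E\norm{Qe_0}\gtrsim1$ proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Put $x=\mu/s\ge1$ and $a=\log s\ge1$. Then $\mu_*/s\asymp\sigma\log(en/\sigma)+a\log(ea)$.

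Suppose that $\mu\ge C\mu_*$. The function $x/\log(ex)$ is increasing on $[1,\infty)$. For $C'\ge1$, its value at $C'a\log(ea)$ is at least $C'a/(2\log(eC'))$. Hence, for $C$ large enough,
\[
\log(2\mu)\log(e\mu/s)=\big(a+\log(2x)\big)\log(ex)
\]
is at most a prescribed small multiple of $x$. Theorem~\ref{th:main} then applies with $\delta_0=\frac12$ and $\epsilon=e^{-cx}$.

Conversely, suppose that $|\norm{h*(Qb)}^2-1|\le\frac12$ for all $s$-sparse unit vectors $h$ and $\sigma$-sparse unit vectors $b$. Then $\sqrt{2/3}\,Q$ satisfies the hypotheses of Theorem~\ref{th:lower}(i), with sparsity $\lfloor\sigma/2\rfloor$ and $\alpha=1/\sqrt3$. Thus $x\gtrsim\sigma\log(en/\sigma)$. On the event of Theorem~\ref{th:lower}(ii), we also have $x\gtrsim a\log(ex)$. This gives first $x\gtrsim a$ and then $x\gtrsim a\log(ea)$. So on that event the isometry property forces $\mu\gtrsim\mu_*$. Only tensors $h\otimes b$ were used, which proves the last statement as well.
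\end{proof}

\end{document}
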